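# ILMoC: ε⁻² Sample Complexity for Imitation Learning with Policy-Dependent Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based offline imitation learning assumes that one small class contains the action-value functions of all policies. We reverse the quantifiers and ask only that each policy π come with its own list of $N$ candidates for $Q^\pi$. The union of these lists can be exponentially large in the number of states. Our algorithm, ILMoC, nevertheless matches the value of an arbitrary expert from $\tilde O\big(\frac{\log N}{(1-\gamma)^4\epsilon^2}\big)$ state-action pairs. The dependence on $\epsilon$ and $\log N$ is optimal up to logarithms. The algorithm follows the changing critic on a hierarchy of time scales, and uses extra tests to force the critic to change no faster than the actor does on the expert's distribution. When the environment is one of $M$ known MDPs, we reduce the sample size to $\frac{8\log(M/\delta)}{(1-\gamma)^3\epsilon^2}$ and give a lower bound that matches it for large $M$ and constant $\delta$. Neither algorithm observes rewards or transitions.

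---

In offline imitation learning, a learner sees an expert's state-action pairs and must earn nearly the expert's return. Value-based methods do this without modelling the expert. They assume *$Q^\pi$-realizability*: a known class $\mathcal Q$ contains $Q^\pi$ for every policy π. For general classes, Moulin et al. (2025) proved a sample complexity of order $\epsilon^{-4}\log\mathcal N(\mathcal Q)$, where $\mathcal N$ is a covering number. The ILeNA paper (Anonymous, 2026) states a bound of order $(1-\gamma)^{-4}\epsilon^{-2}\log\mathcal N(\mathcal Q)$.

The size of $\mathcal Q$ has two sources. The learner is unsure about the environment, and different policies have different values within each environment. The ILeNA paper motivates its assumption with a tree-shaped reasoning task in which the second source is small. However, if we place $n$ such trees side by side, one per prompt, then $\log\mathcal N(\mathcal Q)=\Omega(n)$ even when the environment is completely known. The following assumption counts only the first source. Throughout, $H=1/(1-\gamma)$.

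**Assumption 0.1.** *(Policy-wise realizability) For every memoryless policy π, the learner can obtain a list $\mathcal Q_\pi$ of at most $N$ functions $\mathcal S\times\mathcal A\to[0,H]$, one of which is within η of $Q^\pi$ in sup norm.*

The lists of different policies need not be related. In particular, the position of the correct entry may change with π. Ordinary $Q^\pi$-realizability is the case where every list is the same cover of $\mathcal Q$. The assumption also covers:

- known transitions with a small reward class;
- bounded linear critics $\langle\phi^\pi,\theta^\pi\rangle$ whose known features depend on the policy;
- known transitions with an unknown low-rank part (Appendix C.1).

We treat one further special case separately.

**Assumption 0.2.** *(Candidate environments) The pair $(P,r)$ is one of $M$ known pairs.*

> **Main Question**
>
> Is the $\epsilon^{-2}$ rate still attainable when the critic class changes with the policy being evaluated?

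The obstacle is that the relevant list depends on the learner's policy, and hence on the data. No union bound can be fixed in advance. Drawing a fresh batch in each of the $\epsilon^{-2}$ rounds of mirror descent avoids the problem, but costs $\epsilon^{-4}$ samples.

**Our Contribution:** The answer is yes. Under Assumption 0.1, ILMoC needs $\tilde O(H^4\log N/\epsilon^2)$ samples (Theorem 4.3). Up to logarithms, this is the bound stated for ILeNA, with the entropy of the union of the lists replaced by that of the largest single list. Under Assumption 0.2 we obtain the optimal order $H^3\log M/\epsilon^2$ (Theorems 4.5 and 4.6). As in classical apprenticeship learning, both algorithms return a mixed policy, which draws one memoryless policy at the start and follows it.

## 1 Notation and Problem Setting

The MDP $(\mathcal S,\mathcal A,P,r,\gamma,\rho_0)$ is finite, with $|\mathcal A|\ge2$ and $r\in[0,1]$. The expert is any policy, possibly history-dependent. Let μ be its normalized discounted occupancy measure and ρ the state marginal of μ. Then

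$$\rho(s')=(1-\gamma)\rho_0(s')+\gamma\sum_{s,a}P(s'|s,a)\mu(s,a).\tag{1}$$

**Imitation Learning.** The learner receives τ independent pairs $(S_t,A_t)\sim\mu$. Its output $\bar\pi$ should satisfy $V^{E}(\rho_0)-V^{\bar\pi}(\rho_0)\le\epsilon$ with probability at least $1-\delta$. The value of a mixed policy is the average of the values of its components.

**Notations.** We normalize values as $q^\pi=Q^\pi/H$ and $v^\pi=V^\pi/H$, and rescale the lists to $[0,1]$ in the same way. Write $f(s,\sigma)=\sum_a\sigma(a|s)f(s,a)$ and $\mathbb E_\sigma f=\sum_s\rho(s)f(s,\sigma)$. Thus states are always drawn from the expert's distribution. Define

$$\mathsf h_s^2(\sigma,\pi)=\sum_a\Big(\sqrt{\sigma(a|s)}-\sqrt{\pi(a|s)}\Big)^2,\qquad \mathsf h^2(\sigma,\pi)=\sum_s\rho(s)\,\mathsf h_s^2(\sigma,\pi).$$

The distance $\mathsf h$ obeys the triangle inequality, and $\mathsf h^2$ is convex in each argument. The symbol $\lesssim$ hides absolute constants.

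### 1.1 The Loss Function

Let $\mathcal L(\sigma,f)=\mathbb E_\mu f-\mathbb E_\sigma f$. Adding a function of the state to $f$ leaves it unchanged. Averaging $q^\pi=(1-\gamma)r+\gamma Pv^\pi$ over μ and using (1) gives the performance-difference identity (Kakade & Langford, 2002):

$$V^E(\rho_0)-V^\pi(\rho_0)=H^2\,\mathcal L(\pi,q^\pi).\tag{2}$$

A *test* is a function $f$ with $\|f\|_\infty\le1/4$. We say that σ *passes $f$ with slack α* if

$$\mathcal L(\sigma,f)\le4\big(\mathbb E_\mu f^2+\mathbb E_\sigma f^2\big)+\alpha.\tag{3}$$

## 2 Towards the ε⁻² Sample Complexity

We write the current critic as a sum of increments, one for each time scale. An increment at a short time scale is tested on few samples, so we need its variance to be small.

### 2.1 Following the Critic on Many Time Scales

Split the data into $K=2^J$ consecutive blocks of length ℓ. For $0\le j\le J$, group the blocks into consecutive *intervals of level $j$*, each containing $2^j$ blocks. The single interval $R$ of level $J$ is the root. Every other interval $I$ has a parent $\hat I$ one level above it.

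The actor chooses a policy $p_t$ before seeing sample $t$. Let $\pi_I=|I|^{-1}\sum_{t\in I}p_t$ be its state-wise average over $I$, and let $\pi_k$ be its average over block $k$. The *anchor* $\pi_I^-$ is the average over the preceding interval of the same level. For the first interval of each level, the anchor is the uniform policy $\pi_0$. For $I\neq R$, set

$$\Delta_I=q^{\pi_I^-}-q^{\pi_{\hat I}^-}.$$

Both anchors are known when $I$ begins, so at that time the learner has $N^2$ candidates for $\Delta_I$.

**Proposition 2.1.** *For any sequence of policies $p_t$,*

$$\frac1K\sum_{k=1}^K\mathcal L(\pi_k,q^{\pi_k})=\mathcal L(\pi_R,q^{\pi_0})+\sum_{j=0}^{J-1}\frac{2^j}{K}\sum_{I\text{ of level }j}\mathcal L(\pi_I,\Delta_I)+\frac1K\sum_{k=1}^K\mathcal L(\pi_k,q^{\pi_k}-q^{\pi_{k-1}}).\tag{4}$$

### 2.2 From a Slow Actor to a Slow Critic

Policies that are close on the expert's states can have very different action values there, because they may disagree at states that the expert avoids. We construct a test that rules this out to the extent we need.

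Given policies $\pi,\pi'$ and functions $q,q':\mathcal S\times\mathcal A\to[0,1]$, put

$$v=q(\cdot,\pi),\quad v'=q'(\cdot,\pi'),\quad u=q-v,\quad u'=q'-v',\quad x=v-v',\quad e=u-u',$$

$$D=e^2+x^2u^2,\qquad T=2(9+v^2)xe+2vx^2u,\qquad G=T+D/4 .$$

For $\lambda\in(0,1]$, define

$$F_\lambda[\pi,\pi';q,q']=2^{-15}(\lambda e-\lambda^2G).\tag{5}$$

We have $D\le5$ and $|T|\le20|e|+2|xu|\le\sqrt{404D}$. Hence $|G|\le21\sqrt D$ and

$$|F_\lambda|\le22\cdot2^{-15}\lambda\sqrt D\le1/4.\tag{6}$$

**Proposition 2.2.** *(Core Proposition) Suppose σ passes $F_\lambda[\pi,\pi';q^\pi,q^{\pi'}]$ with slack α. Let $\chi=\mathsf h^2(\sigma,\pi)+\mathsf h^2(\sigma,\pi')$. Then*

$$\mathcal L(\sigma,q^\pi-q^{\pi'})\le\underbrace{2^{14}\lambda\chi}_{\text{Movement Gap}}+\underbrace{2^{15}\alpha/\lambda}_{\text{Statistical Gap}}.$$

*If $\lambda=1$, the same bound holds for $\mathcal L(\pi,q^\pi-q^{\pi'})$.*

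*Proof Sketch:* The flow condition and a convexity argument give $\mathbb E_\mu G\le-\mathbb E_\mu D/4$. Advantages have mean zero under their own policies, which gives $\mathbb E_\sigma G\ge\mathbb E_\sigma D/8-O(\chi)$. The term $-\lambda^2G$ therefore cancels the second moments in (3). Appendix B.1 has the full proof.

**Statistical Gap.** On an interval of level $j$ we will achieve $\alpha\approx\log N/(2^j\ell)$. With $\lambda=2^{-j}$, this gap is about $\log N/\ell$ at every level.

**Movement Gap.** We will regularize the actor so that $\chi\approx2^j/K$ on average, as for a random walk. This gap is then about $1/K$ at every level. Balancing the two gaps under $K\ell\approx\tau$ gives $\sqrt{\log N/\tau}$.

## 3 Algorithm: ILMoC

In ILMoC (**I**mitation **L**earning with **Mo**ving **C**ritics), the critic is a population of *bettors*. Bettor $b$ is active during an interval $I_b$. At each time $t\in I_b$ it bets on a function $f_{b,t}$ determined by the first $t-1$ samples.

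**Algorithm 1: ILMoC**

Give every bettor the weight $w_b=1$. For each sample $t$:

1. The actor chooses $p_t$ such that, for all $(s,a)$,
$$\sum_{b\text{ active}}w_b\big(f_{b,t}(s,a)-f_{b,t}(s,p_t)\big)\le0.\tag{7}$$
2. Each active bettor updates $w_b\leftarrow w_b(1+z_{b,t})$, where $z_{b,t}=f_{b,t}(S_t,A_t)-f_{b,t}(S_t,p_t)$.

### 3.1 Bettors under Policy-wise Realizability

Set

$$\beta=\frac1{|\mathcal A|\tau^2},\qquad\Lambda=\log(1+|\mathcal A|\tau^2),\qquad\kappa=2\log(5\tau N^2/\delta).$$

We assume $\tau\ge\Lambda^3\kappa$, since otherwise Theorem 4.3 holds for any output. This implies $\tau\ge3$ and $\Lambda\ge2$. Let $K$ be the largest power of two not exceeding $\sqrt{\Lambda\tau/\kappa}$, so that $2\le K\le\tau$. Let $\ell=\lfloor\tau/K\rfloor$ and use the first $K\ell$ samples. Pad all lists to length $N$.

There is one bettor for each of the following functions.

- **Root tests.** On $R$, the function $q/(4K)$, for each $q\in\mathcal Q_{\pi_0}$.
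- **Increment tests.** On each $I$ of level $j<J$, the function $F_{2^{-j}}[\pi_I^-,\pi_{\hat I}^-;q,q']$, for each $q\in\mathcal Q_{\pi_I^-}$ and $q'\in\mathcal Q_{\pi_{\hat I}^-}$.
- **Look-back tests.** On block $k+1$, for $1\le k<K$, the function $F_1[\pi_k,\pi_{k-1};q,q']$, for each $q\in\mathcal Q_{\pi_k}$ and $q'\in\mathcal Q_{\pi_{k-1}}$.
- **Anchors.** On each interval $I$, the function
$$f_{I,t}(s,a)=\frac12\sqrt{\frac{\pi_I^-(a|s)+\beta}{p_t(a|s)+\beta}}.$$

There are at most $5KN^2$ bettors. The actor plays the regularized best response

$$p_t(\cdot|s)=\arg\max_{p\in\Delta_{\mathcal A}}\ \sum_{\text{active tests }b}w_bf_b(s,p)+\sum_{I\ni t}w_I\sum_a\sqrt{(p(a)+\beta)(\pi_I^-(a|s)+\beta)}.$$

The first-order optimality condition of this concave program is exactly (7). The output $\bar\pi$ is the uniform mixed policy over $\pi_1,\dots,\pi_K$.

### 3.2 Bettors under Candidate Environments

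Here each candidate $i$ has one bettor, which is always active. Let $q_i^\pi,v_i^\pi$ be the normalized values in candidate $i$, and define

$$f_i^\pi=\lambda(1-4\lambda v_i^\pi)(q_i^\pi-v_i^\pi),\qquad\lambda=\sqrt{H\log(M/\delta)/(2\tau)}.$$

We assume $\lambda\le1/4$, since otherwise Theorem 4.5 holds for any output. Bettor $i$ uses $f_{i,t}=f_i^{p_t}$. The actor chooses a policy $p_t$ that is greedy for $\sum_iw_if_i^{p_t}$, which gives (7). Such a policy exists by Kakutani's theorem: $\pi\mapsto f_i^\pi$ is continuous, so the greedy correspondence has a closed graph and nonempty convex values. The output is the uniform mixed policy over $p_1,\dots,p_\tau$.

## 4 Analysis

All proofs are in Appendix B.

### 4.1 Policy-wise Realizability

The next two statements hold together on one event of probability at least $1-\delta$. The first controls the statistical gap.

**Proposition 4.1.** *For every interval $I$, the policy $\pi_I$ passes every test assigned to $I$ with slack $\kappa/|I|$.*

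The second controls the movement gap.

**Lemma 4.2.** *For $0\le j\le J$,*

$$m_j:=\frac1{K\ell}\sum_{I\text{ of level }j}\ \sum_{t\in I}\mathsf h^2(p_t,\pi_I^-)\le\frac{3\Lambda2^j}K+\frac{180\Lambda\kappa}{2^j\ell}.$$

Combining them with Section 2 gives the main result.

**Theorem 4.3.** *Under Assumption 0.1, with probability at least $1-\delta$, the output of Section 3.1 satisfies*

$$V^E(\rho_0)-V^{\bar\pi}(\rho_0)\lesssim H^2\sqrt{\frac{\Lambda^3\kappa}\tau}+H\Lambda\eta.$$

*In particular, if $\eta\le c\,\epsilon/(H\Lambda)$ for a small absolute constant $c$, then $\tilde O\big(H^4\log(N/\delta)/\epsilon^2\big)$ samples suffice.*

**Remark 4.4.** If all lists are equal, the root tests already bound $\mathcal L(\pi_R,q^{\pi_R})$, by (11) below. The guarantee then also holds for the memoryless policy $\pi_R$.

### 4.2 Candidate Environments

**Theorem 4.5.** *Under Assumption 0.2, with probability at least $1-\delta$, the output of Section 3.2 satisfies*

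$$V^E(\rho_0)-V^{\bar\pi}(\rho_0)\le\sqrt{8H^3\log(M/\delta)/\tau}.$$

**Theorem 4.6.** *Let $\gamma\ge1/2$, $\epsilon\le H/16$ and $M\ge(H/\epsilon)^4$. There are $M$ two-action environments, each with an expert, such that any learner that is within ε of the expert with probability at least $1/2$ in each of them needs*

$$\tau\ge\frac{H^3\log M}{128\,\epsilon^2}.$$

Assumption 0.2 implies Assumption 0.1 with $N=M$ and $\eta=0$. The lower bound therefore applies to Theorem 4.3 as well.

## 5 Discussion

**What the Samples Pay For.** Sample complexity is bounded by the learner's uncertainty about the value function of one policy at a time. Variation of $Q^\pi$ across policies does not enter the bounds. Theorem 4.5 does not require the learner to identify its environment, and the data need not determine it.

**Responding to a Combination of Critics.** The actor in (7) responds to a weighted sum of critics, and this is necessary. Take one state, $\gamma=0$, candidate rewards $(1,0,0.9)$ and $(0,1,0.9)$, and an expert who plays the third action. Any mixture of greedy responses to single candidates earns at most $1/2$ under one of the rewards, while the expert earns $0.9$.

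For small ε, ILeNA's general algorithm outputs such a mixture, so this example appears to contradict its Theorem 4.4. The difficulty is in its Lemma B.10, which applies the Hedge bound to costs that depend on the current random draw. We use none of that analysis, and Remark 4.4 recovers the stated rate up to logarithms.

**Future Work.** Under Assumption 0.1, our upper and lower bounds differ by a factor of $H$ and logarithms. We also leave open whether a single memoryless policy can achieve the guarantee of Theorem 4.3 when the lists vary.

## References

P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

Anonymous. ILeNA: ε⁻² sample complexity for value-based imitation learning. Submitted to ICLR 2027, 2026.

M. G. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

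A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

C. Chakraborty and C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.

D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

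S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

A. Moulin, G. Neu, and L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. *NeurIPS*, 2025.

F. Nazarov, S. Treil, and A. Volberg. The Bellman functions and two-weight inequalities for Haar multipliers. *J. Amer. Math. Soc.*, 1999.

R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## A Related Work

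Behavior cloning guarantees rely on a policy class that models the expert (Foster et al., 2024). Two lines of work avoid this requirement. Abbeel & Ng (2004) and Syed & Schapire (2007) assume known transitions and a reward class, and Joshi et al. (2025) give a one-pass multiplicative method for the contextual bandit case. Moulin et al. (2025) and Anonymous (2026) allow unknown transitions and assume a single critic class. Moulin et al. need that class only for the softmax policies it generates.

Assumption 0.1 contains both the known-transition setting and all-policy realizability. It cannot be replaced by a list for the expert's policy alone, which Viano et al. (2026) show to be insufficient offline.

| Method | Assumption | Sample complexity, up to logarithms |
|---|---|---|
| Joshi et al. | $H=1$, $N$ rewards | $\log N/\epsilon^2$ |
| SPOIL (Moulin et al.) | One critic class | $H^8\log\mathcal N(\mathcal Q)/\epsilon^4$ |
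| ILeNA, as stated | One critic class | $H^4\log\mathcal N(\mathcal Q)/\epsilon^2$ |
| **Theorem 4.3** | One list per policy | $H^4\log N/\epsilon^2$ |
| **Theorem 4.5** | $M$ environments | $H^3\log M/\epsilon^2$ |

Policy-dependent critic features appear in compatible function approximation (Sutton et al., 1999) and successor features (Barreto et al., 2017). Tests that depend on the whole predictor appear in outcome indistinguishability (Dwork et al., 2021).

Several of our tools are borrowed. Algorithm 1 is defensive forecasting (Vovk et al., 2005) with the Prod update (Cesa-Bianchi et al., 2007). Experts on dyadic intervals are used by Daniely et al. (2015), online chaining by Gaillard & Gerchinovitz (2015), and regularization towards several earlier iterates by Allen-Zhu (2018). Lemma B.1 follows the Bellman-function method of Nazarov et al. (1999). Theorem 4.5 uses a total-variance argument in the spirit of Azar et al. (2013). Theorem 4.6 adapts a list-size argument that Chakraborty & Ma (2026) use for contextual bandits.

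## B Omitted Proofs and Lemmas

### B.1 The Decomposition and the Core Proposition

*Proof of Proposition 2.1.* The anchor of block $k$ is $\pi_{k-1}$, and the anchor of $R$ is $\pi_0$. Telescoping over the intervals $I\neq R$ that contain block $k$ gives

$$q^{\pi_k}=q^{\pi_0}+\sum_{I}\Delta_I+(q^{\pi_k}-q^{\pi_{k-1}}).$$

Apply $\mathcal L(\pi_k,\cdot)$, average over $k$, and use that $\mathcal L$ is affine in the policy. □

For the rest of this subsection, $q=q^\pi$ and $q'=q^{\pi'}$.

**Lemma B.1.** $\mathbb E_\mu T\le-\frac12\mathbb E_\mu D$.

*Proof.* Let $\Psi(x,v)=x^2(9+v^2)$ on the strip $\mathbb R\times[0,1]$, so that $T=\nabla\Psi(x,v)\cdot(e,u)$. For any two points $(x,v)$ and $(x+e,v+u)$ of the strip,

$$\begin{aligned}\Psi(x+e,v+u)-\Psi(x,v)-T&=e^2\big(9+(v+u)^2\big)+2xeu(2v+u)+x^2u^2\\&\ge9e^2-4|e||xu|+x^2u^2\ \ge\ D/2.\end{aligned}\tag{8}$$

We used $0\le2v+u\le2$ and $4|e||xu|\le8e^2+x^2u^2/2$. In particular, Ψ is convex on the strip.

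The Bellman equations say that

$$(q-q',q)(s,a)=(1-\gamma)\big(0,r(s,a)\big)+\gamma\sum_{s'}P(s'|s,a)\big(x(s'),v(s')\big).$$

Since $\Psi(0,r)=0$, convexity bounds $\Psi(q-q',q)(s,a)$ by $\gamma\sum_{s'}P(s'|s,a)\Psi(x(s'),v(s'))$. Average over μ and use (1) and $\Psi\ge0$. This gives $\mathbb E_\mu\Psi(q-q',q)\le\mathbb E_\mu\Psi(x,v)$. Finally, $(q-q',q)=(x+e,v+u)$, so averaging (8) proves the lemma. □

*Proof of Proposition 2.2.* The identity $\sigma-\pi=2\sqrt\sigma(\sqrt\sigma-\sqrt\pi)-(\sqrt\sigma-\sqrt\pi)^2$ and Cauchy–Schwarz give, for any $f$,

$$|\mathbb E_\sigma f-\mathbb E_\pi f|\le2\mathsf h(\sigma,\pi)\sqrt{\mathbb E_\sigma f^2}+\|f\|_\infty\mathsf h^2(\sigma,\pi).\tag{9}$$

Write $T=T_1-T_2$, where $T_1=\big(2(9+v^2)+2vx\big)xu$ and $T_2=2(9+v^2)xu'$. The factors multiplying $u$ and $u'$ depend only on the state, so $\mathbb E_\pi T_1=\mathbb E_{\pi'}T_2=0$. Moreover,

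$$|T_1|\le22\min\{1,\sqrt D\},\qquad|T_2|\le20\min\{1,\sqrt{2D}\},$$

where the second bound uses $|xu'|\le|xu|+|e|$. Apply (9) to both terms. Since $44^2+2\cdot40^2\le72^2$,

$$\mathbb E_\sigma T\ge-72\sqrt{\chi\,\mathbb E_\sigma D}-22\chi\ge-\tfrac18\mathbb E_\sigma D-10390\chi.$$

Let $\bar D=\mathbb E_\mu D+\mathbb E_\sigma D$. Together with Lemma B.1, this yields

$$\mathcal L(\sigma,G)\le-\bar D/8+10390\chi.$$

Now substitute (5) and (6) into (3), and divide by $2^{-15}\lambda$. Since $4\cdot22^2\cdot2^{-15}\le1/16$,

$$\mathcal L(\sigma,e)\le\lambda\mathcal L(\sigma,G)+\frac{\lambda\bar D}{16}+\frac{2^{15}\alpha}\lambda\le-\frac{\lambda\bar D}{16}+10390\lambda\chi+\frac{2^{15}\alpha}\lambda.\tag{10}$$

The functions $e$ and $q-q'$ differ by a function of the state, so the first claim follows. For the second, (9) gives

$$\mathcal L(\pi,e)-\mathcal L(\sigma,e)\le2\sqrt{\chi\bar D}+2\chi\le\bar D/16+18\chi.$$

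Add this to (10) with $\lambda=1$. □

### B.2 Betting Lemmas

Let $\mathbb E_t$ denote expectation over sample $t$ given the earlier samples.

**Lemma B.2.** *Run Algorithm 1 with $B$ bettors, and suppose all factors $1+z_{b,t}$ are positive. Fix a bettor $b$ and $\theta\in(0,1]$. With probability at least $1-\delta'$,*

$$\sum_{t\in I_b}\mathbb E_t\big[1-(1+z_{b,t})^{-\theta}\big]\le\log(B/\delta').$$

*Proof.* By (7), the total weight never increases. Hence $\prod_{t\in I_b}(1+z_{b,t})\le B$. The product

$$\prod_{t\in I_b}\frac{(1+z_{b,t})^{-\theta}}{\mathbb E_t(1+z_{b,t})^{-\theta}}$$

has mean one, so by Markov's inequality it is at most $1/\delta'$ with probability at least $1-\delta'$. Take logarithms and use $1-y\le-\log y$. □

For a test, $|z_{b,t}|\le1/2$. For an anchor, we show below that $1+z_{b,t}\ge1/4$. Apply Lemma B.2 to every bettor of Section 3.1 with $\delta'=\delta/B$, taking $\theta=1$ for tests and $\theta=1/(16\Lambda)$ for anchors. With probability at least $1-\delta$, all the sums are at most κ. We work on this event through Appendix B.3.

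*Proof of Proposition 4.1.* For $|z|\le1/2$ we have $1-(1+z)^{-1}\ge z-2z^2$. For a test $f$,

$$\mathbb E_tz=\mathcal L(p_t,f),\qquad\mathbb E_tz^2\le2\mathbb E_\mu f^2+2\mathbb E_{p_t}f^2.$$

Both right-hand sides are affine in $p_t$. Averaging over $t\in I$ gives (3) for $\pi_I$, with slack $\kappa/|I|$. □

*Proof of Lemma 4.2.* Fix $I$ and $t\in I$. Write $p=p_t$, $\pi=\pi_I^-$ and $y=2f_{I,t}$. At every state,

$$y(s,p)\le\sum_a\sqrt{p(a|s)(\pi(a|s)+\beta)}\le1-\tfrac12\mathsf h_s^2(p,\pi)+\tfrac1\tau.$$

Therefore $1+z\ge(y+g)/2\ge1/4$, where

$$g=1+\tfrac12\mathsf h_s^2(p,\pi)-\tfrac1\tau\in[\tfrac12,2].$$

Put $\xi=\frac12\log(y/g)$ and

$$X=\log\frac{y+g}2=\tfrac12\log y+\tfrac12\log g+\log\cosh\xi.$$

Equivalently, $X=\log g+\xi+\log\cosh\xi$, so $X^2\le2\log^2g+8\xi^2$. Since $|\log y|\le\Lambda/2$, we also have $|\xi|\le\Lambda/2$. Integrating $\tanh w\ge w/(1+w)$ over $[0,|\xi|]$ gives

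$$\log\cosh\xi\ge\frac{\xi^2}{2(1+|\xi|)}\ge\frac{\xi^2}{2\Lambda}=8\theta\xi^2.$$

Because $\theta X\ge-1$, we have $\exp(-\theta X)\le1-\theta X+\theta^2X^2$. Combining these facts with $2\theta\le1/16$ and $|\log g|\le1$,

$$\frac{1-(1+z)^{-\theta}}\theta\ge X-\theta X^2\ge\tfrac12\log y+\Big(\tfrac12\log g-\tfrac1{16}|\log g|\Big).$$

If $g\ge1$, the bracket is at least $(g-1)/5$. If $g<1$, it is at least $-9/(8\tau)$, and $\mathsf h_s^2<2/\tau$. In both cases it is at least $\mathsf h_s^2/10-2/\tau$.

Define $\Phi(\sigma)=-\mathbb E_\mu\log(\sigma(A|S)+\beta)$. This function is convex, and its range has length at most Λ. Also, $\mathbb E_\mu\frac12\log y=\frac14(\Phi(p)-\Phi(\pi))$. Take expectations and average over $t\in I$. Lemma B.2 and the convexity of Φ give

$$\frac1{|I|}\sum_{t\in I}\mathsf h^2(p_t,\pi_I^-)\le\frac52\big(\Phi(\pi_I^-)-\Phi(\pi_I)\big)+\frac{20}\tau+\frac{160\Lambda\kappa}{|I|}.$$

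Average over the $K/2^j$ intervals of level $j$. The Φ terms telescope, and $1/\tau\le\Lambda\kappa/|I|$. □

### B.3 Proof of Theorem 4.3

Let $\eta'=\eta/H$. We bound the three terms of (4).

**Root term.** Proposition 4.1 for the test $q/(4K)$ gives

$$\mathcal L(\pi_R,q)\le2/K+4\kappa/\ell\qquad\text{for all }q\in\mathcal Q_{\pi_0}.\tag{11}$$

Replacing the nearest list entry by $q^{\pi_0}$ adds at most $2\eta'$.

**From list entries to true values.** The function $F_\lambda/\lambda$ is a polynomial of fixed degree in $(q,q',v,v')\in[0,1]^4$, with absolutely bounded coefficients. Replacing the nearest list entries by the true value functions thus changes $F_\lambda$ by $O(\lambda\eta')$ in sup norm. By (6), each side of (3) changes by $O(\lambda\eta')$. So $\pi_I$ passes each of its tests built from true values with slack $\kappa/|I|+O(\lambda\eta')$.

**Increment terms.** For $I$ of level $j<J$, Proposition 2.2 with $\sigma=\pi_I$ and $\lambda=2^{-j}$ gives

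$$\mathcal L(\pi_I,\Delta_I)\lesssim2^{-j}\big(\mathsf h^2(\pi_I,\pi_I^-)+\mathsf h^2(\pi_I,\pi_{\hat I}^-)\big)+\kappa/\ell+\eta'.$$

By convexity, the bracket averages to at most $m_j+m_{j+1}$ over the level. By Lemma 4.2, level $j$ contributes at most a constant times

$$\Lambda/K+4^{-j}\Lambda\kappa/\ell+\kappa/\ell+\eta'.$$

**Last term.** For $k<K$, use the look-back test on block $k+1$. The second claim of Proposition 2.2, with $(\sigma,\pi,\pi')=(\pi_{k+1},\pi_k,\pi_{k-1})$, and the triangle inequality give

$$\mathcal L(\pi_k,q^{\pi_k}-q^{\pi_{k-1}})\lesssim\mathsf h^2(\pi_{k+1},\pi_k)+\mathsf h^2(\pi_k,\pi_{k-1})+\kappa/\ell+\eta'.$$

For $k=K$, the left side is at most 2. The average over $k$ is therefore at most a constant times $m_0+\kappa/\ell+\eta'+1/K$.

**Conclusion.** Add the bounds, using Lemma 4.2 for $m_0$ and $J\le\log_2\tau\le\Lambda$:

$$\frac1K\sum_k\mathcal L(\pi_k,q^{\pi_k})\lesssim\frac{\Lambda^2}K+\frac{\Lambda\kappa}\ell+\Lambda\eta'.$$

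We have $\frac12\sqrt{\Lambda\tau/\kappa}\le K\le\sqrt{\Lambda\tau/\kappa}$ and $\ell\ge\tau/(2K)$. Each of the first two terms is thus at most $2\sqrt{\Lambda^3\kappa/\tau}$. Multiply by $H^2$ and use (2). □

### B.4 Proof of Theorem 4.5

Let $q,v$ be the true normalized values of $p_t$, and let $u=q-v$. The true candidate's bettor has $z=\lambda(1-4\lambda v)u$, so $|z|\le\lambda|u|\le1/4$. Hence

$$1-\frac1{1+z}\ge z-2z^2\ge\lambda u-2\lambda^2(2vu+u^2)=\lambda u-2\lambda^2(q^2-v^2).$$

Jensen's inequality gives $q^2\le(1-\gamma)r^2+\gamma P(v^2)$. By (1), it follows that $\mathbb E_\mu(q^2-v^2)\le1/H$. Apply Lemma B.2 with $B=M$, $\theta=1$ and $\delta'=\delta$:

$$\frac1\tau\sum_t\mathcal L(p_t,q^{p_t})\le\frac{2\lambda}H+\frac{\log(M/\delta)}{\lambda\tau}=\sqrt{\frac{8\log(M/\delta)}{H\tau}}.$$

Multiply by $H^2$ and use (2). □

### B.5 Proof of Theorem 4.6

The initial state $s$ is uniform on $\{\pm1\}^M$ and gives no reward. The actions are $\pm1$. In environment $i$, action $a$ leads to an absorbing state with reward 1 if $a=s_i$, and to an absorbing state with reward 0 otherwise.

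Let $\zeta=4\epsilon/(\gamma H)$, so that $4\epsilon/H\le\zeta\le8\epsilon/H\le1/2$. The first action of expert $i$ has conditional mean $\zeta s_i$. Afterwards, that expert always plays $+1$.

For any policy, let $c_i=\mathbb E[a\,s_i]$, where $a$ is its first action. Its value in environment $i$ is $\gamma H(1+c_i)/2$. It is therefore within ε of expert $i$ only if $c_i\ge\zeta/2$. Bessel's inequality gives $\sum_ic_i^2\le1$, so this holds for at most $4/\zeta^2$ indices.

Let $\mu_i$ be the law of one sample from expert $i$. These laws agree on the absorbing states. Let $\mu_0$ agree with them there and be uniform on the initial state-action pairs, which have total mass $1/H$. On those pairs $\mu_i/\mu_0=1+\zeta as_i$, so

$$\mathbb E_{\mu_0}(\mu_i/\mu_0)^2=1+\zeta^2/H.$$

Run the learner on samples from $\mu_0$. For some $i$, its output satisfies $c_i\ge\zeta/2$ with probability at most $4/(M\zeta^2)$. Under $\mu_i$, this event has probability at least $1/2$. Cauchy–Schwarz gives

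$$\frac14\le\frac4{M\zeta^2}\exp(\tau\zeta^2/H).$$

Since $M\zeta^2/16\ge M\epsilon^2/H^2\ge\sqrt M$, we conclude that $\tau\ge\frac H{2\zeta^2}\log M\ge\frac{H^3\log M}{128\epsilon^2}$. □

## C Further Explanation and Discussion

### C.1 Exponential Difference Between One List and All Lists

**Proposition C.1.** *Suppose $r$ is one of $M$ known rewards $r_1,\dots,r_M$ and*

$$P(\cdot|s,a)=P_0(\cdot|s,a)+\sum_{i=1}^d\phi_i(s,a)\nu_i,$$

*where $P_0\ge0$ and $\phi\ge0$ are known and the $\nu_i$ are unknown distributions. Then Assumption 0.1 holds with $N\le M\lceil H/\eta\rceil^d$.*

*Proof.* Let $(P_0^\pi f)(s,a)=\sum_{s'}P_0(s'|s,a)f(s',\pi)$ and $U_\pi=(\mathrm{Id}-\gamma P_0^\pi)^{-1}$. The matrix $U_\pi$ is known and nonnegative. The Bellman equation gives

$$Q^\pi=U_\pi(r+\langle\phi,\theta\rangle),\qquad\theta_i=\gamma\sum_s\nu_i(s)V^\pi(s)\in[0,H).$$

Also $\sum_i\phi_i=\mathbf 1-P_0^\pi\mathbf 1\le(\mathrm{Id}-\gamma P_0^\pi)\mathbf 1$, so $U_\pi\sum_i\phi_i\le\mathbf 1$. Rounding θ down to a grid of spacing η therefore changes $Q^\pi$ by at most η. List one function for each reward and grid point, clipped to $[0,H]$. □

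ILMoC thus needs $\tilde O(H^4(\log M+d)/\epsilon^2)$ samples for every $P_0$. The correct-answer MDP of the ILeNA paper is the case $P_0=0$.

For other $P_0$, neither a small fixed class nor a small set of candidate environments need exist. Take $n$ prompts $s_i$ and two actions. Action $a$ at $s_i$ leads to a state $t_{i,a}$. At each $t_{i,a}$, the same unknown action $a^*$ earns reward 1, and both actions lead to an absorbing state. One further state $s_0$ moves to the states $t_{i,a}$ according to an unknown law ν. All other rewards are zero. Here $M=2$ and $d=1$, and the three descriptions compare as follows.

- **One class.** The values $Q^\pi(s_i,a)=\gamma\pi(a^*|t_{i,a})$ fill the cube $[0,\gamma]^{2n}$. A cover at precision below $\gamma/2$ needs at least $4^n$ elements.
- **Candidate environments.** There are $2^{\Omega(n)}$ laws ν at pairwise total variation at least $1/4$. For any two of them, some policy has values at $s_0$ that differ by at least $\gamma/4$. Approximating every environment at precision below $\gamma/8$, for all policies, therefore needs $2^{\Omega(n)}$ candidates.
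- **One list per policy.** Lists of size $2\lceil H/\eta\rceil$ suffice for every $n$.

### C.2 Computational Complexity

The algorithm of Section 3.1 makes one pass over the data. It requests at most $2K$ lists, which is $\tilde O(H^2/\epsilon)$ at the sample size of Theorem 4.3. At any time $O(N^2\log\tau)$ bettors are active, and the actor's choice at a state is a concave program over $\Delta_{\mathcal A}$. These counts exclude the cost of producing and evaluating list entries. We make no efficiency claim for the fixed point in Section 3.2.
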